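\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Cc}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\LSI}{LSI}

\title{Posterior Sampling with Local Diffusion Priors:\\ Rapid Mixing for Every Low-Leverage Measurement}
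\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guidance methods for diffusion priors are biased, and posterior sampling is intractable in general. Known polynomial-time guarantees need a log-concave or sparse prior, a random measurement matrix, or a spectral condition on the measurement. We give a guarantee for deterministic operators, such as super-resolution and Fourier sampling with an arbitrary mask, at a constant sampling ratio and at every noise level.

We consider priors with a fixed Gaussian noise floor whose denoiser is \emph{local}. For example, it suffices that its Jacobian decays exponentially with the distance between pixels. The prior may have dependent coordinates and exponentially many modes. We prove that the posterior satisfies a dimension-free log-Sobolev inequality whenever the leverage of the measurement on each pixel is below a constant that depends only on the locality bound. This holds for every observation and every log-concave likelihood, including hard constraints. As a consequence, Langevin dynamics with an implicit guidance term samples the posterior in total variation, with a step size that does not depend on the measurement noise. An annealed version needs only $L^2$-accurate scores. Without the leverage condition, the same problem is NP-hard.
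\end{abstract}

\section{Introduction}

A trained diffusion model~\cite{song21} describes a prior $\rho_*$ through its denoisers. To solve an inverse problem $y=Ax+\sigma w$ with it, one has to sample from $\mu_R\propto e^{R}\rho_*$, where the reward $R$ is the log-likelihood. The usual approach is guidance, as in Diffusion Posterior Sampling (DPS)~\cite{dps}. Porteous et al.~\cite{source} expressed the bias of DPS as a Feynman--Kac weight, traced its instability near hard constraints to the explicit guidance step, and asked for computable dynamics with small bias.

No method can be efficient and accurate for all priors and all operators~\cite{gupta,moitra}. The question is therefore which structure makes the problem tractable. Current answers leave out the standard setting of imaging, in which the prior is dependent and not log-concave, the operator is fixed by the instrument and has a large kernel, and the noise is small.

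We show that two properties suffice. The first concerns the prior: each pixel of the denoiser has bounded total sensitivity to the input. The second concerns the measurement: it says little about any single pixel. It may still determine a constant fraction of all directions exactly.

\textbf{Contributions.}

\textbf{(i) A dimension-free log-Sobolev inequality for the posterior.} In Section~\ref{sec:lsi} we prove that, for a local prior, every concave reward of leverage at most a constant $\lambda_0$ gives a posterior with a bounded log-Sobolev constant (Theorem~\ref{thm:lsi}). Nothing is random: the bound is uniform over the operator, the observation, the noise level and the dimension. For instance, it covers every set of at most $\lambda_0d$ real Fourier measurements of an image with $d$ pixels.

\textbf{(ii) A sampler that is accurate and stable.} In Section~\ref{sec:alg} we obtain total variation error $\eps$ from $\widetilde O(d/\eps^2)$ exact score evaluations, for every observation. With $L^2$-accurate scores we obtain the same error, on average over the observation, in polynomial time (Theorem~\ref{thm:alg}). Both bounds hold down to $\sigma=0$.

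\textbf{(iii) The role of leverage.} In Section~\ref{sec:threshold} we give an explicit and moderate threshold for independent pixels. We also show that sampling is NP-hard for local priors once the leverage exceeds a larger constant (Theorem~\ref{thm:hard}).

\section{Background and Related Work}\label{sec:background}

\textbf{Diffusion priors.} Let $\gamma=\mathcal N(0,I)$. For a probability measure $\nu$ on $\R^d$ with an everywhere finite Laplace transform, define the \emph{tilts}
\[
\nu^{\theta,s}(dx)\propto e^{\ip{\theta}{x}-s|x|^2/2}\,\nu(dx),\qquad \theta\in\R^d,\ s\ge0 .
\]
Let $\rho$ be the data law, assumed to be of this kind. It may be discrete or singular. The mean $v(\theta,s)$ of $\rho^{\theta,s}$ is the optimal \emph{denoiser} at noise variance $1/s$, evaluated at the noisy image $\theta/s$. Its first and second derivatives in $\theta$ are the covariance and the third cumulant of $\rho^{\theta,s}$, so they are symmetric in all indices.

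A diffusion model is trained down to a smallest noise level, which we take as the unit of length. We put
\[
p\coloneqq\rho*\gamma,\qquad \rho_*\coloneqq p*\gamma .
\]
Our prior is $\rho_*$, the output of the model when it is stopped at twice the smallest variance. Tweedie's formula gives $\nabla\log p(z)=v(z,1)-z$.

\textbf{Posterior sampling.} Gupta et al.~\cite{gupta} proved cryptographic hardness for typical observations. Moitra, Risteski and Rohatgi~\cite{moitra} proved hardness for concave quadratic rewards with exact scores. Several samplers are consistent as the computation grows, without a polynomial bound on it~\cite{xuchi,jiao}. Xun, Gupta and Price~\cite{xun} gave a polynomial-time sampler for strongly log-concave priors, and for locally log-concave priors given a warm start. It uses $L^4$-accurate scores, and its cost is polynomial in the signal-to-noise ratio. Bruna and Han~\cite{bruna} need a spectral condition that links the strength and conditioning of the measurement to the covariances of the tilted prior. The results of~\cite{montanari,cui} concern product priors and random matrices. Lee, Xu and Chi~\cite{lee} treat the Bernoulli--Gaussian prior with enough measurements for sparse recovery, and allow deterministic incoherent frames. Locality of denoisers has been studied as a source of generalization~\cite{kamb} and of statistical efficiency~\cite{gottwald}.

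\textbf{Functional inequalities.} A measure satisfies $\LSI(C)$ if $\Ent(f^2)\le2C\,\E|\nabla f|^2$ for all smooth $f$. We use the following standard facts~\cite{bgl}.

\textbf{(F1)} $\LSI(C)$ implies the Poincar\'e inequality $\Var f\le C\,\E|\nabla f|^2$. It also implies $\E e^{u}\le e^{C\ell^2/2}$ for every centered $\ell$-Lipschitz $u$. The image of the measure under an $\ell$-Lipschitz map satisfies $\LSI(C\ell^2)$.

\textbf{(F2)} An $\alpha$-strongly log-concave measure on an affine subspace satisfies $\LSI(1/\alpha)$. Adding a function of oscillation $b$ to a potential multiplies the Poincar\'e constant by at most $e^b$.

\textbf{(F3)} For a probability density $e^{-H}$ with $H$ smooth, the operator $\Lc=\Delta-\nabla H\cdot\nabla$ satisfies Bochner's identity
\[
\E(\Lc g)^2=\E\big[\|\nabla^2g\|_F^2+\ip{\nabla^2H\,\nabla g}{\nabla g}\big],\qquad g\in C_c^\infty .
\]
The functions $\Lc g$ are dense among the centered functions in $L^2$. The Poincar\'e inequality with constant $C$ is equivalent to $\E|\nabla g|^2\le C\,\E(\Lc g)^2$ for all $g$.

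The results closest to Theorem~\ref{thm:lsi} come from spin systems. The spectral criteria of~\cite{bb,ekz,cheneldan} allow quadratic rewards of small spectral width. The criterion of Helffer and Ledoux~\cite{helffer,ledoux} uses (F3) and single-site spectral gaps. For product priors it already gives a Poincar\'e inequality under smooth concave rewards with small diagonal Hessian. Product and weakly interacting measures conditioned on their sum are treated in~\cite{lpy,caputo,govw,menz}. We allow a number of arbitrary constraints proportional to the dimension, and we do not require the interactions of the prior to be weak.

\section{Isoperimetry of the Posterior via Noise Space}\label{sec:lsi}

This section introduces the two parameters of the theory and states the main result.

\textbf{Local priors.} Our only assumption on the data is a property of its denoiser.

\begin{definition}\label{def:local}
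Let $B_{ij}=\sup|\partial_jv_i(\theta,s)|$ and $D_{ijk}=\sup|\partial_j\partial_kv_i(\theta,s)|$, with suprema over $\theta\in\R^d$ and $s\in[0,1]$. For $L\ge1$, the law $\rho$ is \emph{$L$-local} if
\[
\sum_jB_{ij}\le L\qquad\text{and}\qquad\sum_{j,k}D_{ijk}\le L\qquad\text{for every }i .
\]
\end{definition}

The constant $L$ need not be small. The definition holds with $L$ independent of $d$ if $v(\cdot,s)$ is a convolutional network whose depth, kernel size, channel count and weights are bounded, and whose activations have two bounded derivatives. It holds with $L=2a^3$ for every product law on $[-a,a]^d$, $a\ge1$. On a grid it is enough to check the Jacobian.

\begin{lemma}[Proved in Appendix~\ref{app:rest}]\label{lem:decay}
Suppose that the pixels lie on a grid of fixed dimension and that $B_{ij}\le b\,e^{-c\,\mathrm{dist}(i,j)}$. Then $\rho$ is $L$-local, with $L$ depending only on $b$, $c$ and the dimension of the grid.
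\end{lemma}

For example, the lemma applies to finite-range Ising fields on $\{\pm a\}^d$ whose spin couplings satisfy $\max_i\sum_j|J_{ij}|<1$, by the covariance estimate of~\cite{follmer}. For large $a$, the resulting prior $\rho_*$ has $2^d$ modes.

\textbf{Leverage.} A \emph{concave reward} is a concave function $R:E\to[-\infty,\infty)$ on an affine subspace $E\subseteq\R^d$, finite on a nonempty relatively open set. Its posterior is $\mu_R(dx)\propto e^{R(x)}\rho_*(x)\,dx$ on $E$. A noiseless measurement corresponds to $E=\{Ax=y\}$ and $R=0$. Define the smoothed reward and the posterior under a white Gaussian prior by
\begin{equation}\label{eq:Rbar}
\bar R(z)\coloneqq\log\int_Ee^{R(x)-|x-z|^2/2}\,dx,\qquad
K_z(dx)\coloneqq e^{R(x)-|x-z|^2/2-\bar R(z)}\,dx .
\end{equation}
Since $\rho_*=p*\gamma$, we have
\begin{equation}\label{eq:mixture}
\mu_R=\int K_z\,\pi_R(dz),\qquad\text{where}\quad\pi_R\propto e^{\bar R}p .
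\end{equation}

\begin{definition}
The \emph{leverage} of $R$ is $\lev(R)\coloneqq\sup_{z,i}\big(1-\Var_{K_z}(x_i)\big)$.
\end{definition}

This is the largest fraction of the variance of one pixel that the reward removes from a white Gaussian prior. It does not involve $\rho$. For the model $y=Ax+\sigma w$ with $w\sim\mathcal N(0,I_m)$,
\begin{equation}\label{eq:ridge}
\lev(R)=\max_i\big[A^\top(\sigma^2I+AA^\top)^{-1}A\big]_{ii},
\end{equation}
where we take the rows of $A$ to be independent if $\sigma=0$. More generally, suppose that $E$ and $R$ depend on $x$ only through $Ax$, and let $P$ be the orthogonal projection onto the row space of $A$. Then $K_z$ has an independent Gaussian factor of identity covariance on $\ker A$, so $\lev(R)\le\max_iP_{ii}$. This includes quantized measurements, one-bit measurements and Laplace noise. For images on a periodic $n\times n$ grid, with $d=n^2$, one obtains the following bounds.

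\begin{center}
\begin{tabular}{ll}
\hline
Measurement & Leverage at most\\
\hline
$m$ real Fourier measurements, any frequencies, any noise level & $m/d$\\
Averages over $k\times k$ blocks, any noise level & $1/k^2$\\
Sums along all lines in $r$ directions, any noise level & $r/n$\\
Convolution with transfer function $\hat a$, noise level $\sigma>0$ & $\frac1d\sum_\omega|\hat a_\omega|^2/(|\hat a_\omega|^2+\sigma^2)$\\
\hline
\end{tabular}
\end{center}

Here each frequency contributes its sine and its cosine. In the first and third rows $P$ commutes with translations, so its diagonal is constant and equals $\operatorname{rank}(A)/d$. The same reasoning applies to~\eqref{eq:ridge} in the last row.

\begin{theorem}\label{thm:lsi}
Let $\rho$ be $L$-local, and set
\[
\lambda_0=(1+L)^{-40L},\qquad C_0=(1+L)^{12L}.
\]
For every dimension $d$ and every concave reward $R$ with $\lev(R)\le\lambda_0$, the measure $\pi_R$ satisfies $\LSI(C_0)$ and the posterior $\mu_R$ satisfies $\LSI(1+C_0)$.
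\end{theorem}

The proof is in Appendix~\ref{app:lsi}.

\paragraph{Discussion of Theorem~\ref{thm:lsi}.} The posterior is far from the prior in this regime. With $m$ proportional to $d$, the measurement carries order $d$ bits, and for $\sigma=0$ the two measures are mutually singular. The reward is not small in the spectral sense either: for $\sigma=0$ we have $\nabla^2\bar R=-P$, which has operator norm one. Only the \emph{rows} of $\nabla^2\bar R$ are small.

To exploit this, let $T$ be the flow map of the diffusion model, which sends $\gamma$ to $p$. In noise space the posterior has potential $|\zeta|^2/2-\bar R(T(\zeta))$, with Hessian
\begin{equation}\label{eq:hessian}
I\;+\;\underbrace{\nabla T^\top(-\nabla^2\bar R)\,\nabla T}_{\text{positive semidefinite}}\;-\;\sum_i(\partial_i\bar R)\,\nabla^2T_i .
\end{equation}
The large part of the reward has the favorable sign. The last term is governed by the guidance force $\partial_i\bar R$ on individual pixels. The mean of this force is a linear reward, which a diffusion prior absorbs exactly. Its fluctuation on each pixel is small, provided that the posterior concentrates. In a large image some pixels always feel a large force, so~\eqref{eq:hessian} need not be positive even at typical points. Locality confines their effect, and we prove positivity after integration. Finally, concentration is both an input and an output of this argument, and we close the loop by switching the reward on gradually.

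The theorem also applies to priors with long-range structure, as long as the measurement resolves that structure.

\begin{corollary}\label{cor:coarse}
Let $\rho$ be $L$-local and $\max_iP_{ii}\le\lambda_0$. Consider any prior proportional to $e^{\Psi(Ax)}\rho_*(x)$, where $\nabla^2\Psi\preceq\sigma^{-2}I$; for $\sigma=0$, the function $\Psi$ may be any continuous function. Then its posterior given $y=Ax+\sigma w$ satisfies $\LSI(1+C_0)$ for every $y$.
\end{corollary}

\begin{proof}
For $\sigma>0$ this posterior is $\mu_R$ with $R(x)=\Psi(Ax)-|Ax-y|^2/(2\sigma^2)$, a concave function of $Ax$. For $\sigma=0$ the factor $e^{\Psi(Ax)}$ is constant on $\{Ax=y\}$.
\end{proof}

In noiseless super-resolution, for example, the low-resolution image may have any positive continuous density. The prior itself then need not satisfy any functional inequality.

\section{A Stable Sampler with Implicit Guidance}\label{sec:alg}

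By~\eqref{eq:mixture}, it suffices to draw $z\sim\pi_R$ and then $x\sim K_z$. The second draw is strongly log-concave and does not involve the prior. For the first we use Langevin dynamics with drift
\[
b(z)\coloneqq\nabla\log p(z)+\nabla\bar R(z).
\]
Its target is stationary, so the reaction term that biases DPS~\cite{source} is absent. What has to be controlled instead is the mixing time, and Theorem~\ref{thm:lsi} does this.

\textbf{Implicit guidance.} For Gaussian measurements put $S=\sigma^2I+AA^\top$. Then
\[
\nabla\bar R(z)=A^\top S^{-1}(y-Az).
\]
This is the displacement of one backward-Euler step on the reward, the kind of update advocated in~\cite{source}. It also has the form of pseudoinverse guidance~\cite{pigdm}. It is $1$-Lipschitz for every $\sigma\ge0$.

\textbf{Learned scores.} A learned score $\hat s$ is accurate only on typical inputs. To keep the iterates typical we reveal the measurement gradually, as in~\cite{xun}. This gives Algorithm~\ref{alg:main}. Its last line is an exact draw from $K_z$, so for $\sigma=0$ the output satisfies $Ax=y$ exactly.

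\begin{algorithm}[ht]
\caption{Annealed Langevin dynamics with implicit guidance}\label{alg:main}
\begin{algorithmic}[1]
\Require $A$, $y$, $\sigma$; score estimate $\hat s$; an unconditional sample $z$; parameters $N,n,h$
\State $H\gets S^{-1/2}A$
\State Draw a standard Brownian bridge $(y_t)_{t\in[0,1]}$ from $0$ to $S^{-1/2}y$
\For{$k=1,\dots,N$}
\State Repeat $n$ times, with fresh $\xi\sim\gamma$:\quad $z\gets z+h\big[\hat s(z)+H^\top\big(y_{k/N}-\tfrac kNHz\big)\big]+\sqrt{2h}\,\xi$
\EndFor
\State Draw $\xi\sim\gamma$ and $w\sim\mathcal N(0,I_m)$
\State \Return $z+\xi+A^\top S^{-1}\big(y-A(z+\xi)-\sigma w\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\rho$ be $L$-local. There is a constant $C$, depending only on $L$, such that the following hold.
\begin{enumerate}
\item[\textnormal{(i)}] \textbf{Exact score, every observation.} Let $R$ be a concave reward with $\lev(R)\le\lambda_0$, and let $h\le1/C$. Start from $z_0\sim\gamma$, iterate $z_{j+1}=z_j+hb(z_j)+\sqrt{2h}\,\xi_j$ with independent $\xi_j\sim\gamma$, and draw $x_n\sim K_{z_n}$. Then
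\[
\KL\big(\Law(x_n)\,\|\,\mu_R\big)\le Ce^{-nh/C}\big(d+|b(0)|^2\big)+Chd .
\]
\item[\textnormal{(ii)}] \textbf{Learned score.} Let $X\sim\rho_*$ and $Y=AX+\sigma w$, where $\sigma\ge0$ and the leverage~\eqref{eq:ridge} is at most $\lambda_0$. Let $\eps\in(0,1)$ and $\Lambda=\log(em/\eps)$. Suppose that the initial sample is independent of $Y$, that its law is within $\eps$ of $p$ in total variation, and that
\[
\E_p|\hat s-\nabla\log p|^2\le\frac{\eps^2}{Cm^2\Lambda^5}.
\]
For suitable $N,n,h$ with $Nn\le Cm^3d\,\Lambda^8/\eps^2$, the output law $\hat\mu_Y$ of Algorithm~\ref{alg:main} satisfies
\[
\E\,\TV\big(\hat\mu_Y,\Law(X\mid Y)\big)\le2\eps .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:alg}. Taking $h$ of order $\eps^2/d$ in (i) gives total variation error $\eps$ in $\widetilde O(d/\eps^2)$ steps. If $|b(0)|^2=O(d)$, a divergence of $\eps^2$ per pixel takes $O(\eps^{-2}\log(e/\eps))$ steps at any resolution. The initial sample in (ii) is what the unconditional diffusion sampler produces from $L^2$-accurate scores~\cite{chen}.

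\section{The Leverage Threshold}\label{sec:threshold}

\textbf{Independent pixels.} The constant $\lambda_0$ is very small, and we have not optimized it. For product priors, a version of the Helffer--Ledoux argument carried out inside the constraint set gives a moderate threshold and needs no noise floor.

\begin{proposition}\label{prop:product}
Let the prior be proportional to $\exp\big(-\sum_i[x_i^2/2+\psi_i(x_i)]\big)$, where each $\psi_i$ is smooth, has oscillation at most $b$, and satisfies $|\psi_i''|\le\beta$. Suppose that the leverage~\eqref{eq:ridge} is $\lambda<1$ and that $\alpha\coloneqq e^{-b}-3\beta\lambda>0$. Then, for every $y$, the posterior satisfies a Poincar\'e inequality with constant $1/\alpha$. The case $\sigma=0$ is included.
\end{proposition}

For the bimodal marginal given by $\psi_i(x)=\frac18\cos4x$, this covers noiseless $3\times3$ super-resolution and every eightfold Fourier undersampling.

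\textbf{Hardness above the threshold.} Locality alone does not make posterior sampling tractable, and the threshold must decrease as $L$ grows.

\begin{theorem}\label{thm:hard}
For every $\lambda\in(0,1/4]$ there is $a=O(\lambda^{-1/2})$ with the following property. Let $\rho$ be uniform on $\{\pm a\}^d$, so that $\rho$ is $O(\lambda^{-3/2})$-local and its scores have a closed form. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples $\mu_R$ to total variation error $1/4$ for all Gaussian measurements with $\lev(R)\le\lambda$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:rest}. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the largest leverage that is tractable for all $L$-local priors therefore lies between $e^{-O(L\log(1+L))}$ and $O(L^{-2/3})$. We do not know its order.

\textbf{Limitations.} Noiseless inpainting has leverage one and is not covered. Definition~\ref{def:local} is uniform over all inputs, and $L$ is measured in units of the noise floor, so it grows as the floor is lowered. We do not claim that natural images satisfy the definition. Corollary~\ref{cor:coarse} accommodates long-range structure only in the measured directions.

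\appendix

\section{Proof of Theorem~\ref{thm:lsi}}\label{app:lsi}

Fix $d$ and $L$. For $\eps\ge0$, let $\Cc(\eps)$ be the set of all probability measures $\pi\propto e^{V}(\rho*\gamma)$ such that $\rho$ is $L$-local, $V:\R^d\to\R$ is smooth and concave, and every $\partial_iV$ is $\eps$-Lipschitz. Put
\[
\Gamma(\eps)\coloneqq\sup_{\pi\in\Cc(\eps)}\|\Cov\pi\|,\qquad\eps_0\coloneqq\sqrt{\lambda_0}=(1+L)^{-20L},
\]
where $\|\cdot\|$ is the operator norm. A concave function lies below an affine one, so every $\pi\in\Cc(\eps)$ has a finite Laplace transform. The theorem will follow from the next statement.

\begin{proposition}\label{prop:core}
Every $\pi\in\Cc(\eps_0)$ satisfies $\LSI(C_0)$.
\end{proposition}

After three preliminary lemmas, the argument has three steps.

\textbf{Step 1.} A bound on $\Gamma(\eps)$ gives a log-Sobolev inequality (Lemma~\ref{lem:covtolsi}).

\textbf{Step 2.} If $\eps$ is small, a log-Sobolev inequality, even with a poor constant, gives $\Gamma(\eps)\le6L$ (Lemma~\ref{lem:improve}).

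\textbf{Step 3.} A small increase of $\eps$ at most doubles this bound (Lemma~\ref{lem:continuity}).

\subsection{Tilts and the flow map}

The matrix $B$ is symmetric with row sums at most $L$. Hence $\|\Cov\rho^{\theta,s}\|=\|\nabla v(\theta,s)\|\le L$ for $s\in[0,1]$.

\begin{lemma}[Closure under tilts]\label{lem:closure}
Let $\rho$ be $L$-local, let $\theta\in\R^d$ and $r\ge0$, and put $a=(1+r)^{-1/2}$. Then $(\rho*\gamma)^{\theta,r}$ is the image of $\rho'*\gamma$ under $\zeta\mapsto a^2\theta+a\zeta$, for some $L$-local $\rho'$. Consequently, $\|\Cov\pi^{\theta,r}\|\le\Gamma(\eps)/(1+r)$ for every $\pi\in\Cc(\eps)$.
\end{lemma}

\begin{proof}
Completing the square gives
\[
\ip{\theta}{z}-\frac{r|z|^2}2-\frac{|z-x|^2}2=-\frac{|z-a^2(\theta+x)|^2}{2a^2}+\ip{a^2\theta}{x}-\frac{(1-a^2)|x|^2}2+\frac{a^2|\theta|^2}2 .
\]
So the tilt is the law of $a^2\theta+a(aX'+\xi)$, where $X'\sim\rho^{a^2\theta,1-a^2}$ and $\xi\sim\gamma$ are independent. The law $\rho'$ of $aX'$ has denoiser $(\theta',s)\mapsto a\,v(a^2\theta+a\theta',1-a^2+a^2s)$. Since $a\le1$, it is $L$-local. The function $\zeta\mapsto V(a^2\theta+a\zeta)$ is concave, and its partial derivatives are $a^2\eps$-Lipschitz. Thus $\pi^{\theta,r}$ is the image of a member of $\Cc(\eps)$ under the same map.
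\end{proof}

The next lemma is the heat-flow transport of~\cite{km,ms} in a convenient parametrization.

\begin{lemma}[Flow map]\label{lem:flow}
Let $\nu$ have a finite Laplace transform and denoiser $v$. Suppose that $\|\Cov\nu^{\theta,s}\|\le\kappa(s)$ for all $\theta$ and all $s\le\tau^2$, with $\kappa$ bounded. Let $T_t$ solve
\[
\partial_tT_t=v(tT_t,t^2),\qquad T_0=\mathrm{id}.
\]
Then $T_\tau$ is a smooth diffeomorphism that sends $\gamma$ to the law of $\tau X+\xi$, where $X\sim\nu$ and $\xi\sim\gamma$ are independent. Both $T_\tau$ and its inverse are Lipschitz with constant $\exp\big(\frac12\int_0^{\tau^2}\kappa\big)$.
\end{lemma}

\begin{proof}
The laws of $tX+\xi$ solve the continuity equation with velocity $\E[X\mid tX+\xi=\zeta]=v(t\zeta,t^2)$. This field is jointly continuous, smooth in $\zeta$, and $t\kappa(t^2)$-Lipschitz in $\zeta$. The solution is therefore unique and is carried by the flow~\cite[Section~8.1]{ags}. Gr\"onwall's inequality gives the Lipschitz bounds.
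\end{proof}

\begin{lemma}[Locality of the flow map]\label{lem:envelope}
Let $\rho$ be $L$-local and let $T=T_1$ be its flow map, which sends $\gamma$ to $\rho*\gamma$. There are constant arrays $M$ and $G$ with $|\partial_jT_i|\le M_{ij}$ and $|\partial_j\partial_kT_i|\le G_{ijk}$ everywhere. The matrix $M$ is symmetric with row sums at most $e^{L/2}$. Moreover, $G_{ijk}=G_{ikj}$, and the sum of $G_{ijk}$ over any two of its indices is at most $Le^{3L/2}$.
\end{lemma}

\begin{proof}
Let $M=\exp(B/2)$ be the matrix exponential. The linearized flow $\dot J=t\,\nabla v\,J$ has coefficients bounded entrywise by $tB$. By its series expansion, its propagator between any times $0\le t\le t'\le1$ is bounded entrywise by $M$. The vector $\partial_j\partial_kT_t$ solves the same linear equation, with zero initial value and forcing $t^2\,\nabla^2v[\partial_jT_t,\partial_kT_t]$. Duhamel's formula gives the bound
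\[
G_{ijk}=\sum_{i',j',k'}M_{ii'}D_{i'j'k'}M_{j'j}M_{k'k}.
\]
The claims on $G$ follow from the symmetry of $D$ and $M$ and the bounds on their sums.
\end{proof}

\subsection{Step 1: From covariances to a log-Sobolev inequality}

This step is a form of the criteria in~\cite{cheneldan,ms}.

\begin{lemma}\label{lem:covtolsi}
If $\Gamma(\eps)\le\Gamma<\infty$, then every $\pi\in\Cc(\eps)$ satisfies $\LSI\big((1+L)^\Gamma\big)$.
\end{lemma}

\begin{proof}
We have $-\nabla^2\log\pi=I-\nabla v(\cdot,1)-\nabla^2V\succeq(1-L)I$. By Lemma~\ref{lem:closure} and (F2), we may apply Lemma~\ref{lem:flow} to $\nu=\pi$ with
\[
\kappa(r)=\frac\Gamma{1+r}\quad(r<L),\qquad\kappa(r)=\frac1{1+r-L}\quad(r\ge L).
\]
Let $X\sim\pi$ and $\tau^2\ge L$. By (F1), the law of $X+\xi/\tau$ satisfies a log-Sobolev inequality with constant
\[
\tau^{-2}\exp\Big(\int_0^{\tau^2}\kappa\Big)=(1+L)^\Gamma\,\frac{1+\tau^2-L}{\tau^2}\le(1+L)^\Gamma .
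\]
The inequality passes to the weak limit $\tau\to\infty$.
\end{proof}

\subsection{Step 2: Self-improvement in noise space}

\begin{lemma}\label{lem:improve}
Suppose that $\pi\in\Cc(\eps)$ satisfies $\LSI(C)$, where $C\ge1$ and $4CLe^{3L}\eps\le1$. Then $\|\Cov\pi\|\le6L$.
\end{lemma}

\begin{proof}
We may assume $\eps>0$.

\emph{Centering the force.} Write $\pi\propto e^V(\rho*\gamma)$ and let $\theta=\E_\pi\nabla V$. Then $\pi\propto e^{V-\ip{\theta}{\cdot}}(\rho*\gamma)^{\theta,0}$. By Lemma~\ref{lem:closure}, after a translation and a change of $\rho$, we may assume that $\E_\pi\nabla V=0$.

Let $T$ be the map of Lemma~\ref{lem:envelope}, and put $U=V\circ T$ and $u_i=(\partial_iV)\circ T$. The image of $\pi$ under $T^{-1}$ is $\tilde\pi\propto e^U\gamma$. Below, $\E$ and $\|\cdot\|_2$ refer to $\tilde\pi$. The Langevin generator of $\tilde\pi$ is $\Lc=\Lc_0+\nabla U\cdot\nabla$, where $\Lc_0=\Delta-\zeta\cdot\nabla$. For vector fields define the inner product
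\[
[F,F']\coloneqq\sum_j\E\big[F_jF_j'+\ip{\nabla F_j}{\nabla F_j'}\big].
\]

\emph{A weighted inequality for each pixel.} The measure $\tilde\pi$ satisfies $\LSI(C')$ with $C'=Ce^L$. Each $u_i$ is centered and $\ell$-Lipschitz with $\ell=\eps e^{L/2}$, so $\E e^{|u_i|/\ell}\le2e^{C'/2}$ by (F1). For $\varphi\in C_c^\infty$, the variational formula for entropy gives
\begin{equation}\label{eq:hardy}
\E\big[|u_i|\varphi^2\big]\le\ell\Big(\Ent(\varphi^2)+\E\varphi^2\,\log\E e^{|u_i|/\ell}\Big)\le2C'\ell\;\E\big[|\nabla\varphi|^2+\varphi^2\big].
\end{equation}

\emph{Integrated curvature.} Let $g\in C_c^\infty$ and $F=\nabla g$. Since $V$ is concave, $\nabla^2U\preceq\sum_iu_i\nabla^2T_i$. Using $|F_jF_k|\le(F_j^2+F_k^2)/2$ and $G_{ijk}=G_{ikj}$, and then~\eqref{eq:hardy} with $\varphi=F_j$, we obtain
\[
\E\ip{\nabla^2U\,F}{F}\le\sum_{i,j,k}G_{ijk}\,\E\big[|u_i|F_j^2\big]\le2C'\ell\,Le^{3L/2}\,[F,F]=2CLe^{3L}\eps\,[F,F]\le\tfrac12[F,F].
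\]
Bochner's identity reads $\E(\Lc g)^2=[F,F]-\E\ip{\nabla^2U\,F}{F}$. Therefore
\begin{equation}\label{eq:coercive}
[\nabla g,\nabla g]\le2\,\E(\Lc g)^2 .
\end{equation}

\emph{Comparison with the Gaussian.} Inequality~\eqref{eq:coercive} already gives $\|\Cov\pi\|\le2e^L$. To reach a bound linear in $L$ we use Stein's method. The Poincar\'e inequality for $\pi$ gives $\|u_i\|_2\le\sqrt C\eps$. Since $\partial_kU=\sum_iu_i\,\partial_kT_i$,
\begin{equation}\label{eq:eta}
\|\partial_kU\|_2\le\eta\coloneqq\sqrt C\,\eps\,e^{L/2}\le\frac1{4Le^{5L/2}}\qquad\text{for every }k .
\end{equation}
Let $\mathcal R=(1-\Lc_0)^{-1}=\int_0^\infty e^{-t}e^{t\Lc_0}\,dt$. By Mehler's formula, $\mathcal R$ increases neither the supremum norm of a function nor that of any of its partial derivatives. If $\varphi$ is smooth, bounded and Lipschitz, the solution of $-\Lc_0\psi=\varphi-\E_\gamma\varphi$ has $\nabla\psi=\mathcal R\nabla\varphi$. The identity $\E\Lc\psi=0$ then gives
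\begin{equation}\label{eq:stein}
|\E\varphi-\E_\gamma\varphi|=\big|\E\ip{\nabla U}{\mathcal R\nabla\varphi}\big|\le\eta\sum_k\|\partial_k\varphi\|_\infty .
\end{equation}
Here and below, integration by parts is justified by a cutoff, because the functions involved have bounded gradients and their images under $\Lc$ are square integrable.

\emph{The variance of a linear function.} Fix a unit vector $w$. Let $f=\ip{w}{T}$ and $\Phi=\mathcal R\nabla f$. Define vectors $\mathsf m$ and $\mathsf g$ by
\[
\mathsf m_j=\sum_i|w_i|M_{ij},\qquad\mathsf g_j=\sum_{i,k}|w_i|G_{ijk}.
\]
The Schur test gives $|\mathsf m|\le e^{L/2}$ and $|\mathsf g|\le Le^{3L/2}$. By~\eqref{eq:eta}, $\eta|\mathsf g||\mathsf m|\le1/6$ and $\eta|\mathsf g|\le1/10$. Both $\varphi=\partial_jf$ and $\varphi=\Phi_j$ satisfy $\|\varphi\|_\infty\le\mathsf m_j$ and $\sum_k\|\partial_k\varphi\|_\infty\le\mathsf g_j$.

We have $\Phi-\Lc\Phi=\nabla f-\mathsf e$, where $\mathsf e_j=\ip{\nabla U}{\nabla\Phi_j}$. By~\eqref{eq:eta}, $\|\mathsf e_j\|_2\le\eta\,\mathsf g_j$. Hence, for every smooth, bounded and Lipschitz field $F$,
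\begin{equation}\label{eq:weak}
\E\ip{\nabla f}{F}=[\Phi,F]+\E\ip{\mathsf e}{F},\qquad\text{with}\quad\|\mathsf e\|_2\le\eta|\mathsf g|.
\end{equation}
The Gaussian covariance identity gives $\E_\gamma\ip{\nabla f}{\Phi}=\Var_\gamma f=1+\Var_\rho\ip wx\le1+L$. Take $F=\Phi$ in~\eqref{eq:weak}, and apply~\eqref{eq:stein} to $\varphi=\ip{\nabla f}{\Phi}$, for which $\sum_k\|\partial_k\varphi\|_\infty\le2|\mathsf g||\mathsf m|$. This yields
\[
[\Phi,\Phi]\le1+L+3\eta|\mathsf g||\mathsf m|\le L+\tfrac32 .
\]
Now take $F=\nabla g$ in~\eqref{eq:weak}, with $g\in C_c^\infty$. By Cauchy--Schwarz and~\eqref{eq:coercive},
\[
\E[f\cdot(-\Lc g)]=\E\ip{\nabla f}{\nabla g}\le\Big(\sqrt{L+\tfrac32}+\tfrac1{10}\Big)\sqrt2\,\|\Lc g\|_2 .
\]
The functions $\Lc g$ are dense among the centered functions. Therefore
\[
\Var_\pi\ip wz=\Var_{\tilde\pi}f\le2\Big(\sqrt{L+\tfrac32}+\tfrac1{10}\Big)^2\le6L .\qedhere
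\]
\end{proof}

\subsection{Step 3: Continuity in the strength of the reward}

We compare a weak concave reward with a self-consistent linear tilt. This device appears for Ising models in~\cite{klr}.

\begin{lemma}\label{lem:continuity}
Let $\delta=1/(12Ld^{3/2})$. If $\Gamma(\eps)\le6L$ and $\eps<\eps'\le\eps+\delta$, then $\Gamma(\eps')\le12L$.
\end{lemma}

\begin{proof}
Let $\pi\propto e^V(\rho*\gamma)$ belong to $\Cc(\eps')$. Put $W=(1-\eps/\eps')V$ and $\pi_0\propto e^{V-W}(\rho*\gamma)$. Then $\pi_0$ and all its linear tilts $\pi_0^{\theta,0}$ belong to $\Cc(\eps)$, so the mean of $\pi_0^{\theta,0}$ is $6L$-Lipschitz in $\theta$. The rows of $\nabla^2W$ have norm at most $\delta$, so $\|\nabla^2W\|\le\delta\sqrt d$.

The map that sends $z$ to the mean of $\pi_0^{\nabla W(z),0}$ is thus a contraction. Let $\bar z$ be its fixed point and let $\pi_1=\pi_0^{\nabla W(\bar z),0}$, which has mean $\bar z$. We have $\pi\propto e^{-\omega}\pi_1$, where
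\[
0\le\omega(z)\coloneqq W(\bar z)+\ip{\nabla W(\bar z)}{z-\bar z}-W(z)\le\tfrac12\delta\sqrt d\,|z-\bar z|^2 .
\]
It follows that $\E_{\pi_1}\omega\le\frac12\delta\sqrt d\cdot6Ld=\frac14$. By Jensen's inequality, $d\pi/d\pi_1\le e^{1/4}\le2$. Hence $\Cov\pi\preceq\E_\pi(z-\bar z)(z-\bar z)^\top\preceq2\Cov\pi_1\preceq12L\,I$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
A member of $\Cc(0)$ is a linear tilt of some $\rho*\gamma$. So Lemma~\ref{lem:closure} gives $\Gamma(0)\le1+L\le6L$.

Suppose that $\Gamma(\eps)\le6L$ for some $\eps<\eps_0$, and let $\eps'=\min(\eps+\delta,\eps_0)$. Lemma~\ref{lem:continuity} gives $\Gamma(\eps')\le12L$. By Lemma~\ref{lem:covtolsi}, every member of $\Cc(\eps')$ satisfies $\LSI(C_0)$. Since $4L\le(1+L)^{2L}$ and $e^{3L}\le(1+L)^{5L}$, we have $4C_0Le^{3L}\eps'\le1$. Lemma~\ref{lem:improve} now gives $\Gamma(\eps')\le6L$.

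After finitely many repetitions we reach $\eps_0$. The dimension affects only the number of repetitions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
The function $\bar R$ is finite and smooth, and $Q\coloneqq-\nabla^2\bar R(z)=I-\Cov K_z$. The measure $K_z$ is $1$-strongly log-concave on $E$, so it satisfies $\LSI(1)$ and $0\preceq Q\preceq I$. Thus $\bar R$ is concave and
\[
|Qe_i|^2=(Q^2)_{ii}\le Q_{ii}\le\lev(R)\le\eps_0^2 .
\]
So $\pi_R\in\Cc(\eps_0)$, and $\pi_R$ satisfies $\LSI(C_0)$.

For the posterior it suffices to consider smooth positive $f$ that are bounded and have bounded gradient. Put $g(z)^2=K_z(f^2)$. Then $\nabla(g^2)=g^2\,\Delta_z$, where $\Delta_z$ is the mean of $f^2K_z/g^2$ minus the mean of $K_z$. By (F1) and the variational formula for entropy,
\[
|\Delta_z|^2\le2\Ent_{K_z}(f^2)/g^2\le4K_z(|\nabla f|^2)/g^2 .
\]
Hence $|\nabla g|^2=g^2|\Delta_z|^2/4\le K_z(|\nabla f|^2)$. The decomposition~\eqref{eq:mixture} gives
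\[
\Ent_{\mu_R}(f^2)=\E_{\pi_R}\Ent_{K_z}(f^2)+\Ent_{\pi_R}(g^2)\le2(1+C_0)\,\E_{\mu_R}|\nabla f|^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

The final draw from $K_z$ cannot increase either divergence, so it is enough to compare the law of $z$ with $\pi_R$. Constants denoted by $C$ depend only on $L$.

\subsection{Exact scores}

Vempala and Wibisono~\cite{vw} prove the following. If $\pi$ satisfies $\LSI(C_0)$ and $\nabla\log\pi$ is $\beta$-Lipschitz, then for $h\le1/(4C_0\beta^2)$ the laws $\nu_n$ of the Langevin iterates satisfy
\[
\KL(\nu_n\|\pi)\le e^{-nh/C_0}\KL(\nu_0\|\pi)+8C_0\beta^2hd .
\]
By Theorem~\ref{thm:lsi} this applies to $\pi_R$, with $\beta=L+2$. The log-Sobolev inequality also bounds the initial error:
\[
\KL(\gamma\|\pi_R)\le\tfrac12C_0\,\E_\gamma|z+b(z)|^2\le C\big(d+|b(0)|^2\big).
\]
This proves (i).

\subsection{Learned scores}

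\textbf{The intermediate posteriors.} Write $X=Z+\xi$ with $Z\sim p$. Then $S^{-1/2}Y$ equals $HZ$ plus independent standard Gaussian noise. The bridge in Algorithm~\ref{alg:main} therefore has the same joint law with $Z$ as $y_t=tHZ+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion. Let $\pi_k$ be the law of $Z$ given this path up to time $k/N$:
\[
\pi_k(dz)\propto\exp\Big(\ip{y_{k/N}}{Hz}-\frac k{2N}|Hz|^2\Big)\,p(dz).
\]
Then $\pi_0=p$, $\pi_N=\pi_R$ and $\E\pi_k=p$. The matrix $H^\top H$ lies between $0$ and $I$, and its diagonal entries are at most $\lambda_0$. So every $\pi_k$ belongs to $\Cc(\eps_0)$ and satisfies $\LSI(C_0)$.

Let $\hat P_k$ be the kernel of the $n$ steps in stage $k$. Given the bridge, the total variation error of the last iterate is at most
\begin{equation}\label{eq:telescope}
\eps+\sum_{k=1}^N\TV(\pi_{k-1}\hat P_k,\pi_k).
\end{equation}
We bound the expectation of each term by $\eps/N$. Let $q\ge1$, to be chosen below, and let $N=\lceil8C_0mq^2\rceil$.

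\textbf{Each stage starts warm.} Condition on the path up to time $(k-1)/N$. Then $Z\sim\pi_{k-1}$, and the next increment is $HZ/N+\chi/\sqrt N$ with an independent standard Gaussian $\chi$. Thus $\pi_k\propto e^{\ell}\pi_{k-1}$, where
\[
\ell(z)=\frac{\ip{\chi}{H(z-Z)}}{\sqrt N}-\frac{|H(z-Z)|^2}{2N}.
\]
Let $z\sim\pi_{k-1}$ be independent of $(Z,\chi)$. By (F1), $\E e^{\ip{u}{z-Z}}\le e^{C_0|u|^2}$ for every $u$. First integrate over $\chi$, and then linearize the square with a second standard Gaussian $\chi'\in\R^m$. For either sign,
\[
\E e^{\pm q\ell(z)}\le\E e^{q^2|H(z-Z)|^2/N}=\E e^{\sqrt{2q^2/N}\ip{H^\top\chi'}{z-Z}}\le\E e^{2C_0q^2|\chi'|^2/N}\le\Big(1-\frac1{2m}\Big)^{-m/2}\le2 .
\]
The density ratio is $\varrho\coloneqq d\pi_{k-1}/d\pi_k=e^{-\ell}\int e^\ell\,d\pi_{k-1}$. By Cauchy--Schwarz and Jensen's inequality, $\E\varrho(z)^{q/2}\le2$. Let $\nu$ be the restriction of $\pi_{k-1}$ to $\{\varrho\le e^2\}$. Then $\nu\le e^2\pi_k$, and by Markov's inequality the expected missing mass is at most $2e^{-q}$.

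\textbf{Mixing and discretization.} Let $t=nh$, and let $P_t$ be the Langevin semigroup of $\pi_k$, with drift $b_k=\nabla\log\pi_k$. By the Poincar\'e inequality, $\nu P_t$ is within $e^2e^{-t/C_0}$ of $\nu(\R^d)\pi_k$ in total variation.

Let $\hat b_k$ be the drift with $\hat s$ in place of $\nabla\log p$. Let $(z_u)$ be the \emph{stationary} Langevin diffusion of $\pi_k$, and put $\underline u=h\lfloor u/h\rfloor$. Girsanov's theorem, with the localization argument of~\cite{chen}, gives
\[
\int\KL\big(\delta_zP_t\,\|\,\delta_z\hat P_k\big)\,\pi_k(dz)\le\frac14\int_0^t\E\big|b_k(z_u)-\hat b_k(z_{\underline u})\big|^2du\le Ct\big(hd+\E_{\pi_k}|\hat s-\nabla\log p|^2\big).
\]
For the second inequality we used $h\le1$ and the fact that $b_k$ is $(L+2)$-Lipschitz. Indeed, integration by parts gives $\E_{\pi_k}|b_k|^2\le(L+2)d$, so $\E|z_u-z_{\underline u}|^2\le Chd$.

Now apply Pinsker's inequality, the bound $\nu\le e^2\pi_k$, and the identity $\E\pi_k=p$. Together with the previous estimates, they give
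\[
\E\,\TV(\pi_{k-1}\hat P_k,\pi_k)\le2e^{-q}+e^{2-t/C_0}+C\sqrt{t\big(hd+\E_p|\hat s-\nabla\log p|^2\big)} .
\]

\textbf{Choice of parameters.} Take $q$, and then $t$, to be large constant multiples of $\Lambda$. Then $N\le Cm\Lambda^2$, and the first two terms sum to at most $\eps/(2N)$. Take $h$ to be a small constant multiple of $\eps^2/(N^2td)$, with $t/h$ an integer. By the assumption on $\hat s$, the last term is also at most $\eps/(2N)$. The number of score evaluations is $Nt/h\le Cm^3d\Lambda^8/\eps^2$. Averaging~\eqref{eq:telescope} over the bridge and over $Y$ proves (ii).\qed

\section{Remaining Proofs}\label{app:rest}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
The row sums of $B$ are bounded by a constant $L_1$. So, for $s\le1$, the log-Laplace transform of $\rho^{\theta,s}$ has Hessian at most $L_1I$ everywhere. Each $\rho^{\theta,s}$ is therefore sub-Gaussian with variance proxy $L_1$, and its fourth cumulants are $O(L_1^2)$.

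Apply Landau's inequality $\|g'\|_\infty^2\le2\|g\|_\infty\|g''\|_\infty$ to $g(t)=\partial_jv_i(\theta+te_k,s)$, whose second derivative is a fourth cumulant. This gives $D_{ijk}\le C e^{-c\,\mathrm{dist}(i,j)/2}$. Since $D$ is symmetric, we may replace $\mathrm{dist}(i,j)$ by the diameter of $\{i,j,k\}$. The resulting bound is summable over $j$ and $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
Treat the noise $w$ as $m$ further coordinates with $\psi_i=0$. The posterior is a coordinate projection of the product density restricted to the affine space $E=\{(x,w):Ax+\sigma w=y\}$. It suffices to prove the inequality on $E$. For $g\in C_c^\infty(E)$, let $F_1,\dots,F_{d+m}$ be the ambient coordinates of its gradient along $E$. Bochner's identity on $E$ reads
\[
\E(\Lc g)^2=\sum_{i=1}^{d+m}\E\big[|\nabla F_i|^2+(1+\psi_i'')F_i^2\big].
\]
By (F3) it is enough to bound the $i$th term below by $\alpha\,\E F_i^2$. This is clear for $i>d$.

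For $i\le d$, let $u$ be the normalized projection of $e_i$ onto the tangent space of $E$. The matrix in~\eqref{eq:ridge} is the upper left block of the projection onto the normal space of $E$. Hence $u_i^2\ge1-\lambda$ and $\sum_{j\ne i}u_j^2\le\lambda$.

Condition on a line parallel to $u$, and let $\phi$ be the potential on that line, so that $\phi''=1+\sum_ju_j^2\psi_j''$. Without the term $\psi_i$, the potential is $(1-\beta\lambda)$-strongly convex. By (F2), the conditional law has spectral gap at least $(1-\beta\lambda)e^{-b}$. In one dimension every function is a derivative. Applying (F3) on the line to a primitive of $F_i$, and averaging over lines, gives
\[
\E\big[(\partial_uF_i)^2+\phi''F_i^2\big]\ge(1-\beta\lambda)e^{-b}\,\E F_i^2 .
\]
Finally, $(\partial_uF_i)^2\le|\nabla F_i|^2$, $\phi''\le1+\psi_i''+2\beta\lambda$, and $(1-\beta\lambda)e^{-b}-2\beta\lambda\ge\alpha$.
\end{proof}

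\begin{proof}[Proof of Theorem~\ref{thm:hard}]
There is a constant $c_0\in(0,1)$ such that approximating the maximum cut of a cubic graph within a factor $1-c_0$ is NP-hard~\cite{ak}. Given a cubic graph on $d$ vertices with adjacency matrix $J$, set
\[
Q=\frac\lambda2\Big(I+\frac J3\Big),\qquad A=\big(Q(I-2Q)^{-1}\big)^{1/2},\qquad\sigma=1,\qquad y=0 .
\]
Then $0\preceq Q\preceq I/4$. The matrix in~\eqref{eq:ridge} equals $Q(I-Q)^{-1}\preceq\frac43Q$, so the leverage is at most $2\lambda/3$.

Under the prior, $X=a\varsigma+\sqrt2\,\xi$, with $\varsigma$ uniform on $\{\pm1\}^d$ and $\xi\sim\gamma$. Since $A^\top(I+2AA^\top)^{-1}A=Q$, the posterior law of $\varsigma$ is proportional to
\[
\exp\big(-a^2\varsigma^\top Q\varsigma/2\big)\propto\exp\big(\beta\,\mathrm{cut}(\varsigma)\big),\qquad\beta=a^2\lambda/3 .
\]
A posterior sample of $X$ yields one of $\varsigma$: independently set $\varsigma_i=1$ with probability $1/(1+e^{-aX_i})$. Its cut is within $d/\beta$ of the maximum, except with probability at most $2^de^{-d}$. The maximum cut is at least $3d/4$. So $a=\lceil2/\sqrt{c_0\lambda}\,\rceil$ gives a $(1-c_0)$-approximation.

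Rounding $A$ to polynomially many bits keeps the leverage below $\lambda$ and changes the law of $\varsigma$ negligibly. A sampler with error $1/4$ would therefore find such a cut with probability at least $2/3$ for large $d$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
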